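\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\MPC}{\mathsf{MPC}}
\renewcommand{\emptyset}{\varnothing}

\title{Massively Parallel Shortest Path Oracles under Vertex Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly a \emph{Single-Source Shortest Path (SSSP) oracle} can be repaired in the Massively Parallel Computation (MPC) model. The graph is undirected, with $n$ vertices, at most $m\ge n$ edges and polynomially bounded positive integer weights. It changes by \emph{vertex updates}, each of which replaces all the edges at one vertex. Machines have memory $\Theta(n^\gamma)$, apart from one whose memory $L$ ranges from $\Theta(n^\gamma)$ (the sublinear regime) to $\tilde\Theta(n)$ (the heterogeneous regime).

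For all constants $\eps>0$ and $0<c<\gamma<1$, we maintain a $(1+\eps)$-approximate SSSP oracle under batches of $L/n^c$ vertex updates, using $O(mn^c)$ total memory. Every batch and every query takes $O(1)$ rounds in the worst case, and each answer is correct with high probability against an adaptive adversary. The initial preprocessing takes $O(\log n)$ rounds, or $O(\log^2\log n)$ rounds in the heterogeneous regime. There, $n^{1-c}$ vertices can be rewired in constant rounds, whereas rebuilding the $O(1)$-approximate oracle of Chang and Quek (2026) takes $O(\log^2\log n)$ rounds. Under the 1-vs-2-cycles conjecture, the batch size is optimal up to an arbitrarily small polynomial factor.

The main ingredient is a parallel construction of a \emph{robust skeleton}: a constant-stretch relative of the skeleton graph that survives updates to any vertex set $F$ with only $(|F|+1)n^c$ terminals.
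\end{abstract}

\tableofcontents

\section{Introduction}
Large graphs usually change far more often than one can afford to preprocess them. We consider this difficulty for shortest paths in the \emph{Massively Parallel Computation (MPC)} model~\cite{KSV10}.

\paragraph{The MPC Model.} The input is spread over machines that communicate in synchronous rounds. In one round, a machine can send and receive as many words of $O(\log n)$ bits as it can store. The cost of an algorithm is its number of rounds. We write $\MPC(\gamma,L)$ for the model in which every machine has $\Theta(n^\gamma)$ words, except that one machine $M^*$ has $L$ words, where $n^\gamma\le L\le\tilde O(n)$. The two ends of this range are standard.
\begin{description}
\item[Sublinear:] $L\in\Theta(n^\gamma)$.
\item[Heterogeneous~\cite{FHO22}:] $L\in\tilde\Theta(n)$, with a sufficiently large polylogarithmic factor.
\end{description}
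The input is an undirected graph on a fixed set $V$ of $n$ vertices, with integer weights in $[1,W]$ for some $W\in\poly(n)$. It need not be connected, and it has at most $m$ edges at all times, where $m\ge n$.

\paragraph{SSSP Oracles.} An \emph{$a$-approximate SSSP oracle}~\cite{CQ26} receives a source $u$ and returns, for every vertex $v$, a value between $d_G(u,v)$ and $a\cdot d_G(u,v)$. In the sublinear regime, such oracles follow from hopsets, which can be built in polylogarithmically many rounds~\cite{DN19}. Here $\Omega(\log n)$ rounds are necessary under the \emph{1-vs-2-cycles conjecture}. It states that, for every constant $\delta>0$, polynomially many machines with memory $N^{1-\delta}$ need $\Omega(\log N)$ rounds to tell an $N$-cycle from two $(N/2)$-cycles.

One large machine removes this barrier. \mbox{Dory and Matar~\cite{DM24}} obtained $\poly(\log\log n)$-round algorithms for unweighted graphs in the heterogeneous regime. Chang and Quek~\cite{CQ26} then built, for weighted graphs, an $O(1)$-approximate SSSP oracle with $O(1)$-round queries in $O(\log^2\log n)$ rounds. Their oracle consists of the $k$-nearest neighbourhoods of all vertices and a spanner of a small \emph{skeleton graph}, which is kept on $M^*$.

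\paragraph{Vertex Updates.} A \emph{batch of $f$ vertex updates} names a set $F$ of at most $f$ vertices and replaces the edges incident to $F$ by an arbitrary new set of weighted edges incident to $F$. Equivalently, the new graph $G'$ is any graph with $G'-F=G-F$. This includes batches of $f$ edge insertions and deletions. It can also change $\Theta(fn)$ edges, far more than one machine can store.

The oracle of~\cite{CQ26} is fragile under such changes. In an unweighted complete bipartite graph, with ties broken by ID, all vertices on one side have the same $k-1$ neighbours in their $k$-nearest neighbourhoods. Deleting these few vertices destroys all of those neighbourhoods. We therefore ask:

\begin{question}
Can an SSSP oracle be repaired as fast as it can be queried? How many vertex updates can it absorb in $O(1)$ rounds, as a function of the memory of the largest machine?
\end{question}

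\subsection{Our Contributions}
We show that the largest machine only has to be slightly larger than the set of updated vertices. An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-n^{-C}$ for a constant $C$ of our choice.

\begin{theorem}[SSSP Oracles under Vertex Updates]\label{thm:main}
Let $\eps\in(0,1)$ and $0<c<\gamma<1$ be constants. In $\MPC(\gamma,L)$ with $O(mn^c)$ total memory, a randomised algorithm maintains a $(1+\eps)$-approximate SSSP oracle under batches of at most $L/n^c$ vertex updates. Every batch and every query takes $O(1)$ rounds in the worst case. The initial preprocessing takes $O(\log n)$ rounds, or $O(\log^2\log n)$ rounds in the heterogeneous regime. After each batch the oracle is correct w.h.p., even if the batches are chosen with knowledge of all past random choices.
\end{theorem}

The oracle is an explicit hopset for the current graph, with stretch $1+\eps$, constant hopbound and $O(n^{1+c})$ edges. In the heterogeneous regime, a batch may rewire $n^{1-c}$ vertices. In the sublinear regime it may rewire $n^{\gamma-c}$ vertices, so the logarithmic cost imposed by the 1-vs-2-cycles conjecture is paid only once.

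The batch size is nearly optimal, by an argument of Nowicki and Onak~\cite[Section~2]{NO21}. Suppose that $L^{1+\delta}\le f\le n$ for a constant $\delta>0$. Starting from the empty graph, one batch can insert a 1-vs-2-cycles instance on $f$ vertices, and one query solves it. The state before the batch is independent of the instance. Under the conjecture, with shared randomness and unrestricted local computation, the batch and the query therefore need $\Omega(\log n)$ rounds together.

Theorem~\ref{thm:main} rests on the following result. An \emph{$(\alpha,\beta)$-skeleton} (Definition~\ref{def:skeleton}) is a set $T$ of terminals and a set $H$ of shortcut edges such that every distance is $\alpha$-approximated by a walk that meets $T$ at least once every $\beta$ edges.

\begin{theorem}[Robust Skeletons]\label{thm:robust}
Let $0<c<\gamma<1$ be constants. There are constants $\alpha,\beta$ and a randomised algorithm in $\MPC(\gamma,L)$ with $O(mn^c)$ total memory that preprocesses a graph $G$ in $O(\log n)$ rounds, or in $O(\log^2\log n)$ rounds in the heterogeneous regime. W.h.p., the following then holds for all $F\subseteq V$ simultaneously. Given $F$, one can compute deterministically in $O(1)$ rounds a pair $(T_F,H_F)$ with
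\[
|T_F|\le(|F|+1)\,n^c\qquad\text{and}\qquad|H_F|\le n^{1+c}
\]
that is an $(\alpha,\beta)$-skeleton for every graph $G'$ with $G'-F=G-F$.
\end{theorem}

We note three limitations. The total memory is $O(mn^c)$, as in the $(1+\eps)$-approximate algorithm of~\cite{DM24}, while~\cite{CQ26} needs only $\tilde O(m+n^{1+\gamma})$. As in~\cite{NO21}, we minimise rounds and not communication, so a batch may involve every machine. Lastly, the constants are large: our hopbound is $\eps^{-O(1/c)}(2/c)^{O(1/c^2)}$.

\subsection{Related Work}
\paragraph{Dynamic MPC.} Italiano, Lattanzi, Mirrokni and Parotsidis~\cite{ILMP19} introduced dynamic MPC algorithms for single edge updates. Constant-round algorithms for batches of edge updates are known for connectivity, minimum spanning forests and matchings~\cite{DDK+20,NO21,CMM24}. In these works the changed edges fit on one machine, and distances are not maintained. Algebraic methods support updates in constant parallel time~\cite{Hes03}, but store at least $n^2$ words. We know of no published constant-round algorithm for distances under vertex updates with subquadratic total memory.

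\paragraph{Vertex Failures.} In the sequential setting, Duan and Pettie~\cite{DP20} gave connectivity oracles under vertex failures. Duan, Gu and Ren~\cite{DGR21} gave approximate distance oracles of at least quadratic size. Recently, length-constrained expander hierarchies have led to constant-approximate distance labels under many edge failures~\cite{HLRS26}, and to compact constant-approximate oracles and labels under vertex failures~\cite{Lon26}. These are the closest precedents for Theorem~\ref{thm:robust}; see Section~\ref{sec:comparison}.

\subsection{Organisation}
Section~\ref{sec:prelim} fixes notation and tools, and Section~\ref{sec:overview} gives an overview. Section~\ref{sec:oracle} derives Theorem~\ref{thm:main} from three building blocks, which are proved in Sections~\ref{sec:robust}, \ref{sec:close} and~\ref{sec:refine}.

\section{Preliminaries}\label{sec:prelim}
We assume that $n$ is sufficiently large in terms of the constants involved.

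\subsection{Graph Notations}
For a weighted graph $\Gamma$, we write $|\Gamma|$ for its number of vertices and edges, $\omega(P)$ for the length of a walk $P$, and $d_\Gamma$ for distance. The minimum length of a walk from $x$ to $y$ with at most $h$ edges is $d^{(h)}_\Gamma(x,y)$. The distance between two sets is the minimum over their elements, and the distance to $\emptyset$ is $\infty$. All auxiliary graphs have polynomial size, polynomially bounded positive integer weights and IDs of $O(\log n)$ bits.

\paragraph{Lists.} Fix an integer $k$ and a vertex set $S$. The \emph{$h$-hop list of $x$ in $S$} consists of the $k$ vertices $z\in S$ with the smallest finite values $d^{(h)}_\Gamma(x,z)$, together with these values. Ties are broken by ID. If no $h$ is specified, we use $d_\Gamma$. A list is \emph{full} if it has $k$ entries. A list that is not full contains every vertex of $S$ whose value is finite.

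We often use the following fact. If $\poly(n)$ full lists are fixed, and each vertex is then sampled independently with probability at least $C\log n/k$ for a large constant $C$, then w.h.p.\ each of these lists contains a sampled vertex.

\subsection{Distance-Preserving Structures}
A weighted edge set $H$ over $V$ is \emph{sound} for $G$ if each edge $\{u,v\}\in H$ has weight at least $d_G(u,v)$. A walk is \emph{$(T,\beta)$-split} if it is a concatenation of \emph{pieces}, each with at most $\beta$ edges, in which consecutive pieces meet at vertices of $T$.

\begin{definition}[Skeletons and Hopsets]\label{def:skeleton}
A pair $(T,H)$ with $T\subseteq V$ is an \emph{$(\alpha,\beta)$-skeleton} for $G$ if $H$ is sound and any two connected vertices $u,v$ are joined in $G\cup H$ by a $(T,\beta)$-split walk of length at most $\alpha\cdot d_G(u,v)$. The vertices of $T$ are the \emph{terminals}. If $T=\emptyset$, then $H$ is an \emph{$(\alpha,\beta)$-hopset}, with \emph{stretch} $\alpha$ and \emph{hopbound} $\beta$.
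\end{definition}

For example, the skeleton graph $(V_S,E_S)$ and the $k$-nearest edge set $E_k$ of~\cite{BCC+24,CQ26} form the $(7,1)$-skeleton $(V_S,E_k\cup E_S)$.

\subsection{Useful Tools}
Sorting and prefix sums take $O(1)$ rounds on machines with memory $\Theta(n^\gamma)$~\cite{GSZ11}. So does grouping records by key and finding the sum or the $k$ smallest records in each group. So does answering a collection of requests for stored records of $O(n^\gamma)$ words~\cite[Appendix~A]{CQ26}. The total memory is near-linear in the size of the input and output. We use these operations without further comment. In the next two lemmas, $k=\lceil n^\nu\rceil$ for a constant $0<\nu<\gamma/2$.

\begin{lemma}[Source Detection, cf.~\cite{LP13}]\label{lem:detect}
The $h$-hop lists in $S$ of all vertices of $\Gamma$ can be computed in $O(h)$ rounds with $\tilde O(|\Gamma|k)$ total memory.
\end{lemma}
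\begin{proof}
Suppose that $z\ne x$ is in the $h$-hop list of $x$, and that an optimal walk starts with the edge $\{x,y\}$. Then $z$ is in the $(h-1)$-hop list of $y$, since any vertex preceding $z$ at $y$ also precedes it at $x$. So $x$ extends the $(h-1)$-hop lists of its neighbours by one edge, adds itself if $x\in S$, and keeps the best $k$ distinct vertices. No value is ever underestimated, so a correct entry is never displaced.
\end{proof}

\begin{lemma}[Exact $k$-Nearest Neighbourhoods~{\cite[Lemmas~3.4, 4.1 and~4.24]{CQ26}}]\label{lem:knear}
Let $\Gamma$ have $\tilde O(n)$ vertices. The $k$ nearest vertices of every vertex, with exact distances, can be computed with $\tilde O(|\Gamma|+nk^2)$ total memory in $O(\log n)$ rounds. In the heterogeneous regime, $O(\log^2\log n)$ rounds suffice w.h.p.
\end{lemma}
We apply the cited results with local memory exponent $2\nu$. They assume a connected graph. To meet this assumption, we add a spanning path of edges that are heavier than every finite distance, and afterwards discard the entries that use them.

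\section{Technical Overview}\label{sec:overview}
We keep the structure of Theorem~\ref{thm:robust} for a recent version of the graph. After each batch, we derive a new oracle from it in three steps.
\begin{enumerate}
\item Extract a constant-stretch skeleton for the current graph whose terminals fit on $M^*$.
\item Use $M^*$ to turn this skeleton into a constant-stretch hopset.
\item Reduce the stretch of the hopset to $1+\eps$.
\end{enumerate}

\subsection{Building Blocks}
\subsubsection{Robust Skeletons}
The natural way to make a skeleton fit on $M^*$ is to build skeleton graphs recursively, shrinking by a factor of about $k=n^{\Theta(c)}$ at each level. Two obstacles arise.

\paragraph{Overloaded Vertices.} One vertex may carry the paths that connect many vertices to their centres. Chang and Quek call a vertex \emph{bad} if it lies in too many neighbourhoods, and add the few bad vertices to the skeleton. This controls the size of the skeleton, but many vertices still depend on each bad vertex. We also reroute around bad vertices. Each vertex samples random short connections, overloaded vertices are declared bad, and unsuccessful vertices try again. A failed attempt eliminates all but a polynomially small fraction of the remaining options, so $O(1)$ attempts suffice. The result is a subgraph of low degree, from which we cut small connected sets called \emph{cells}. Outside the cells, all neighbourhoods are small, and we cover them by \emph{clusters} with little overlap.

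\paragraph{Compounding Damage.} One update still affects $\poly(k)$ nodes of a level. If each of these counted as an update to the next level, the damage after $\log_k n$ levels would exceed $n$. We therefore separate two effects. The nodes of the next level are the cells and clusters themselves, and such a node \emph{dies} if it contains a dead node. Death propagates upwards, but only by the overlap factor, which we can make as small as $n^{O(c^2)}$. A dead node \emph{exposes} $\poly(k)$ of its members, which become terminals. Exposure does not propagate, so the factor $\poly(k)$ is paid once.

\subsubsection{From Skeletons to Hopsets}
If the terminals fit on $M^*$ with room to spare, then so does a sparse graph that approximates their distances. From this graph, $M^*$ computes two-edge shortcuts between all pairs of terminals.

\begin{lemma}[Removing the Terminals]\label{lem:close}
Let $\alpha,\beta$ and $0<\nu<\gamma/2$ be constants. Given an $(\alpha,\beta)$-skeleton $(T,H)$ for $G$ with $|T|\le L/n^{2\nu}$, an $(O(1),2\beta+2)$-hopset for $G$ with $|H|+O(n^{1+\nu})$ edges can be computed w.h.p.\ in $O(1)$ rounds of $\MPC(\gamma,L)$, with $\tilde O((m+|H|)n^\nu)$ total memory.
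\end{lemma}

\subsubsection{Reducing the Stretch}
A constant-stretch hopset supplies approximate $k$-nearest neighbourhoods within any vertex set. We use them to shrink the terminals of the trivial skeleton $(V,\emptyset)$ down to the empty set. A walk in a skeleton graph visits a sampled vertex after every neighbourhood that it crosses, which costs a constant factor. Making only one in every $O(1/\eps)$ of these visits costs a factor of $1+\eps$.

\begin{lemma}[Reducing the Stretch]\label{lem:refine}
Let $\alpha,b$, $\eps\in(0,1)$ and $0<\nu<\gamma/2$ be constants. Given an $(\alpha,b)$-hopset $H^*$ for $G$, a $(1+\eps,O(1))$-hopset for $G$ with $O(n^{1+\nu})$ edges can be computed w.h.p.\ in $O(1)$ rounds of sublinear MPC, with $\tilde O((m+|H^*|)n^{2\nu})$ total memory.
\end{lemma}

\subsection{Comparison with Prior Work}\label{sec:comparison}
\paragraph{Comparison with~\cite{BCC+24,CQ26}.} The promotion of overloaded vertices comes from~\cite{CQ26}, and recursive skeletons appear there and in~\cite{ASZ20}. Claim~\ref{clm:local} is the argument of Bui, Chandra, Chang, Dory and Leitersdorf~\cite{BCC+24} for recovering exact distances from approximate neighbourhoods, applied to a graph that is never built explicitly. The resulting hopset resembles the Thorup--Zwick hopsets analysed in~\cite{HP19}.

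\paragraph{Comparison with~\cite{DP20,DGR21,HLRS26,Lon26}.} These works also confine failures to a few parts of a hierarchy, and the last three use tree covers or neighbourhood covers to do so. We do not claim that principle as new. For our purpose, the number of terminals must be linear in $|F|$, and the hierarchy must be built in few rounds on small machines. Section~\ref{sec:robust} achieves both by sampling and $k$-nearest computations alone. Its clusters, and the shortcuts of Section~\ref{sec:close}, are adapted from Thorup and Zwick~\cite{TZ05}.

\section{$(1+\eps)$-Approximate SSSP Oracles under Vertex Updates}\label{sec:oracle}
In this section we prove Theorem~\ref{thm:main}, assuming the building blocks. We use Theorem~\ref{thm:robust} with $c/2$ in place of $c$, and Lemmas~\ref{lem:close} and~\ref{lem:refine} with $\nu=c/8$.

\subsection{Algorithm Description}
Let $\tau\in O(\log n)$ bound the preprocessing time of Theorem~\ref{thm:robust}, and let $G_j$ be the graph after $j$ batches. We begin by preprocessing $G_0$, and we use its structure for batches $1,\dots,2\tau$. Later structures are built by standard global rebuilding~\cite{Ove83}. For each positive multiple $j$ of $\tau$, we store a copy of $G_j$ and run one round of its preprocessing during each of the batches $j+1,\dots,j+\tau$. We use the result for batches $j+\tau+1,\dots,j+2\tau$ and then discard it.

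Each batch is processed as follows.
\begin{description}
\item[Step 1: Apply the Batch.] Update the edge set, obtaining the current graph $G'$, and advance the background preprocessing by one round. Let $G$ be the graph whose structure is in use, and let $F$ be the set of all vertices updated since $G$.
\item[Step 2: Extract the Skeleton.] Compute $(T_F,H_F)$ by Theorem~\ref{thm:robust}.
\item[Step 3: Remove the Terminals.] Apply Lemma~\ref{lem:close} to obtain an $(O(1),O(1))$-hopset for $G'$.
\item[Step 4: Reduce the Stretch.] Apply Lemma~\ref{lem:refine} to obtain a $(1+\eps,h)$-hopset $H'$ for $G'$, where $h\in O(1)$.
\end{description}
The oracle for $G_0$ is obtained from Steps 2--4 with $F=\emptyset$.

\paragraph{Answering Queries.} Given a source $u$, we apply Lemma~\ref{lem:detect} to $G'\cup H'$ with $S=\{u\}$, and return $d^{(h)}_{G'\cup H'}(u,v)$ for every $v$.

\subsection{Correctness}
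\begin{proof}[Proof of Theorem~\ref{thm:main}]
The structure in use is at most $2\tau$ batches old, so $|F|\le2\tau L/n^c$. Since $L/n^c\ge1$,
\[
|T_F|\le(|F|+1)\,n^{c/2}\le3\tau L/n^{c/2}\le L/n^{2\nu}.
\]
Hence Lemma~\ref{lem:close} applies. Every step takes $O(1)$ rounds, as does a query. The answers are $(1+\eps)$-approximate by Definition~\ref{def:skeleton}; soundness gives the answer $\infty$ for vertices outside the component of $u$.

At most two structures are stored at a time, each in $O(mn^{c/2})$ words. Steps 3 and 4 and the queries need $\tilde O((m+n^{1+c/2})n^{c/4})\subseteq O(mn^c)$ words. A computation that would exceed its memory bound is abandoned and counted as an error, so the resource bounds always hold.

Finally, consider an adaptive adversary. Each copy $G_j$ is fixed before the random bits of its preprocessing are drawn, and Theorem~\ref{thm:robust} holds for all sets $F$ at once. Steps 3 and 4 draw fresh random bits after the batch has arrived. So the oracle is correct w.h.p.\ after each batch, however the batches are chosen.
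\end{proof}

\begin{remark*}
Each batch may also change the weight of \emph{every} edge, within a bounded range. Suppose that base weights $\omega$ change by vertex updates, and that after each batch the true weights are arbitrary integers $\omega'$ with $\omega\le\omega'\le C\omega$ for a constant $C$. Run Steps 1--3 with the base weights and multiply the hopset weights by $C$. This is a constant-stretch hopset for $\omega'$, so Step 4 can be run with $\omega'$.
\end{remark*}

\section{Robust Skeletons}\label{sec:robust}
In this section we prove Theorem~\ref{thm:robust}. We fix
\[
\mu=c/20,\qquad k=\lceil n^\mu\rceil,\qquad t=\lceil\mu^{-2}\rceil.
\]

\paragraph{Networks.} Each level of the hierarchy is a \emph{network}: a weighted graph $\cN$ with a set $A$ of at most $n$ \emph{anchors}, such that every edge has an anchor as an endpoint. We call its vertices \emph{nodes}. Consecutive anchors on a walk are at most two edges apart, and a subgraph of a network is again a network. Only the number of anchors shrinks from level to level; the number of nodes may grow.

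A node set $Y$ with a designated \emph{root} has \emph{radius at most $r$} if every node of $Y$ is within distance $r$ of the root in the induced subgraph $\cN[Y]$. The \emph{anchor list} of a node is its list in $A$.

\begin{lemma}\label{lem:anchorlists}
The anchor lists of all nodes can be computed by one call to Lemma~\ref{lem:knear} and $O(1)$ further rounds, with $\tilde O(|\cN|k+nk^2)$ total memory.
\end{lemma}
\begin{proof}
Compute the 2-hop lists in $A$ by Lemma~\ref{lem:detect}. Let $J$ be the graph on $A$ that joins each anchor to the members of its 2-hop list, with the listed values as weights. Clearly $d_J\ge d_\cN$.

Let $z$ be in the anchor list of an anchor $a$, and let $b,b'$ be consecutive anchors on a shortest path from $a$ to $z$. Then $b'$ is in the anchor list of $a$. It is also in the anchor list of $b$, because an anchor preceding $b'$ at $b$ precedes it at $a$. Since $d^{(2)}_\cN(b,b')=d_\cN(b,b')$, it is in the 2-hop list of $b$. Hence $d_J(a,z)=d_\cN(a,z)$, and Lemma~\ref{lem:knear} applied to $J$ yields the lists of all anchors. Every other node has only anchors as neighbours, and merges their lists as in Lemma~\ref{lem:detect}.
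\end{proof}
By taking a disjoint union, one call to Lemma~\ref{lem:knear} serves $O(\log n)$ networks at once.

\subsection{A Low-Degree Subgraph}
\begin{lemma}\label{lem:lowdeg}
In $O(1)$ rounds and with $\tilde O(|\cN|k^3)$ total memory, we can compute w.h.p.\ a set of at most $|A|/k$ \emph{bad} nodes and a spanning subgraph $D\subseteq\cN$ of maximum degree at most $k^7$ with the following property. Let $Q$ be a path of one or two edges, from an anchor $a$ to an anchor $a'$, that contains no bad node. Then $d_D(a,a')\le4\omega(Q)$, or at least $k$ anchors are within distance $4\omega(Q)$ of $a$ in $D$.
\end{lemma}

\paragraph{Construction.} We use a standard family $\cZ$ of $\tilde O(k^2)$ subsets of $A$ with the following property:
\begin{equation}\label{eq:select}
\text{if }Y\subseteq A,\ |Y|\le k\text{ and }a'\in A\setminus Y,\text{ then some }Z\in\cZ\text{ contains }a'\text{ and avoids }Y.
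\end{equation}
Namely, $\prod_{y\in Y}|\mathrm{ID}(a')-\mathrm{ID}(y)|$ is a positive integer with $O(k\log n)$ prime factors. So it suffices to take the residue classes of the IDs modulo each of the first $Ck\log n$ primes, for a large constant $C$.

Let $\lambda$ range over the powers of two from $1$ up to twice the largest edge weight. A \emph{$\lambda$-link} is a triple $(a,x,a')$ in which $a$ and $a'$ are anchors, each of which is equal to $x$ or joined to $x$ by an edge of weight at most $\lambda$. We create a \emph{task} $(a,\lambda,Z)$ for every anchor $a$, every $\lambda$ and every $Z\in\cZ$. Its \emph{candidates} are the $\lambda$-links $(a,x,a')$ with $a'\in Z$ that contain no bad node. Initially no node is bad and $D$ has no edges. We repeat the following a sufficiently large constant number of times.
\begin{enumerate}
\item A task with no candidates finishes. Every unfinished task draws $k$ independent uniform samples from its candidates.
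\item The \emph{load} of a node is the number of samples in this iteration that contain it. Nodes of load at least $k^6$ become bad.
\item If a task has a sample whose nodes all have load below $k^6+k$, it adds the edges of one such sample to $D$ and finishes.
\end{enumerate}
Edges are never removed from $D$, even if an endpoint is bad.

\begin{proof}[Proof of Lemma~\ref{lem:lowdeg}]
We first show that every task finishes w.h.p. Fix a task and an iteration. Condition on the past and on the samples of all other tasks, and let $U$ be the set of nodes contained in at least $k^6$ of those samples. Every node of $U$ becomes bad, and every node outside $U$ has load below $k^6+k$. If at least a $k^{-1/2}$ fraction of the candidates avoid $U$, the task finishes with probability at least $1-e^{-\sqrt k}$. Otherwise its number of candidates drops by a factor of at least $\sqrt k$. There are only $\poly(n)$ candidates, so $O(1/\mu)$ iterations suffice for all tasks w.h.p.

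An iteration has $\tilde O(|A|k^3)$ samples, each with at most three nodes. So the number of bad nodes is $\tilde O(|A|/k^3)\le|A|/k$. In each iteration the degree of a node in $D$ grows by less than $2(k^6+k)$, so the final degree is at most $k^7$.

Now let $Q$ be as in the statement, and let $\lambda$ be the least power of two that is at least the weight of each edge of $Q$. Then $Q$ is a $\lambda$-link, and $2\lambda\le4\omega(Q)$. Let $Y$ be the set of anchors within distance $2\lambda$ of $a$ in $D$. Suppose for contradiction that $a'\notin Y$ and $|Y|<k$, and take $Z$ as in~\eqref{eq:select}. The task $(a,\lambda,Z)$ had $Q$ as a candidate throughout, so it finished by adding a link to $D$. That link has length at most $2\lambda$, so it ends in $Z\cap Y$, which is empty.

To draw the samples, we number, for each triple $(x,\lambda,Z)$ with $x$ not bad, the anchors of $Z$ that are not bad and can follow $x$ in a $\lambda$-link. Using prefix sums, a task chooses its middle node $x$ with probability proportional to the number of these anchors. It then requests one of them by a uniformly random index. This takes $O(1)$ rounds and $\tilde O(|\cN|k^3)$ words.
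\end{proof}

\subsection{Cells and Clusters}
Each of the next two constructions uses one computation of anchor lists, $O(1)$ further rounds, and $\tilde O(|\cN|k^3+nk^2)$ total memory. Each succeeds w.h.p.

\begin{lemma}[Cells]\label{lem:cells}
Let $|A|\ge k^2$ and $r\ge1$. We can compute $\tilde O(|A|/k)$ pairwise disjoint node sets, called \emph{cells}, each with at most $k^{12}$ nodes and radius at most $4r$, such that the following holds. If $R$ is the set of nodes in no cell, then every anchor in $R$ has fewer than $k$ anchors within distance $r$ in $\cN[R]$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:lowdeg} and compute the anchor lists in $D$. Call an anchor \emph{rich} if at least $k$ anchors are within distance $4r$ of it in $D$. Sample each anchor as a \emph{centre} with probability $C\log n/k$. W.h.p.\ there are $\tilde O(|A|/k)$ centres and every full list contains one. So each node $x$ can read from its list its distance $\phi(x)$ in $D$ to the nearest centre. If $0<\phi(x)<\infty$, then $x$ chooses as its \emph{parent} a neighbour $y$ in $D$ with $\phi(x)=\omega(x,y)+\phi(y)$.

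For a rich anchor $a$, let $P_a$ be the path that follows parents from $a$ to a centre. It has length $\phi(a)\le4r$. Every anchor on $P_a$ except the last is closer to $a$ than any centre, so it precedes a centre in the list of $a$. Hence $P_a$ has at most $k$ anchors and at most $2k$ nodes. Moreover, $a$ can assemble $P_a$ by asking each anchor in its list for its parent and grandparent.

The union of the paths $P_a$ is a rooted forest $\Phi\subseteq D$. Call a node \emph{heavy} if it lies on more than $k^{10}$ of these paths. There are at most $2|A|/k^9$ heavy nodes, and the parent of a heavy node is heavy. The cells are:
\begin{itemize}
\item each heavy node, and each bad node outside $\Phi$, as a singleton;
\item each component of $\Phi$ minus the heavy nodes, rooted at its topmost node.
\end{itemize}
The root of a component is the last non-heavy node on any path $P_a$ that meets it, so cells can be identified in $O(1)$ rounds. This root is a centre or a child of a heavy node. Since $D$ has maximum degree at most $k^7$, there are $\tilde O(|A|/k)$ cells. Every path that meets a component passes through its root, so the component has at most $2k\cdot k^{10}\le k^{12}$ nodes. Its radius is at most $4r$, since the paths have length at most $4r$.

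The set $R$ contains no bad node and no rich anchor. Let $a,z$ be anchors at distance at most $r$ in $\cN[R]$. Cut a shortest path between them at its anchors, into paths $Q$ of one or two edges. Each $Q$ has no bad node, has length at most $r$, and starts at an anchor that is not rich. So the first alternative of Lemma~\ref{lem:lowdeg} holds for each $Q$, and $d_D(a,z)\le4r$. As $a$ is not rich, there are fewer than $k$ such anchors $z$.
\end{proof}

\begin{lemma}[Clusters]\label{lem:clusters}
Let $\sigma\ge1$, and suppose that every anchor in $R$ has fewer than $k$ anchors within distance $2t\sigma$ in $\cN[R]$. We can compute subsets of $R$, called \emph{clusters}, each with fewer than $k$ anchors and radius at most $t\sigma$, such that:
\begin{itemize}
\item every node lies in $\tilde O(n^{1/t})$ clusters;
\item every walk of length at most $\sigma$ in $\cN[R]$ is contained in a cluster;
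\item $\{x\}$ is a cluster for every $x\in R\setminus A$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $d$ for distance in $\cN[R]$. Let $S_0=A\cap R$. For $1\le j<t$, let $S_j$ contain each node of $S_{j-1}$ with probability $n^{-1/t}$, and let $S_t=\emptyset$. The clusters are the required singletons and the nonempty sets
\[
C_j(a)=\{x\in R:\ d(a,x)\le(j+1)\sigma\ \text{ and }\ d(a,x)<d(S_{j+1},x)\},
\]
for $0\le j<t$ and $a\in S_j$. We root $C_j(a)$ at $a$.

If $x\in C_j(a)$ and $y$ lies on a shortest path from $a$ to $x$, then $d(S_{j+1},y)\ge d(S_{j+1},x)-d(x,y)>d(a,y)$, so $y\in C_j(a)$. Hence the radius is at most $t\sigma$, and the cluster has fewer than $k$ anchors by assumption.

For $j<t-1$, w.h.p.\ only $O(n^{1/t}\log n)$ nodes of $S_j$ are closer to $x$ than $S_{j+1}$ is. Also $|S_{t-1}|\in O(n^{1/t}\log n)$ w.h.p. This bounds the overlap.

Let $Q$ be a walk of length at most $\sigma$. If it contains no anchor, it is a single node and lies in a singleton cluster. Otherwise, let $j$ be the largest index with $d(S_j,Q)\le j\sigma$, and let $a\in S_j$ attain this distance. Then $0\le j<t$, and every node $x$ of $Q$ satisfies $d(a,x)\le(j+1)\sigma<d(S_{j+1},x)$. So $Q$ is contained in $C_j(a)$.

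Finally, every node has fewer than $k$ anchors within distance $t\sigma$, since these anchors are within distance $2t\sigma$ of one another. Its anchor list in $\cN[R]$ contains all of them. Once it learns their sampling levels, the node can determine all the clusters that contain it.
\end{proof}

\subsection{Algorithm Description}
\paragraph{Building the Hierarchy.} Let $K=1+128t$ and $\Lambda_i=K^i\,nW$. The network $\cN_0$ is $G$, with all vertices as anchors. Every node $x$ has a \emph{representative} $\rep(x)\in V$, and $\rep(v)=v$ at level $0$. We stop at the first level $\ell$ that has fewer than $k^2$ anchors. For $i<\ell$, we build $\cN_{i+1}$ from $\cN_i$ as follows.
\begin{description}
\item[Step 1: Cover Each Scale.] The \emph{scales} are the powers of two $\sigma$ with $1\le\sigma<2\Lambda_i$. For all scales in parallel, apply Lemma~\ref{lem:cells} with $r=2t\sigma$, and apply Lemma~\ref{lem:clusters} to the resulting set $R_\sigma$.
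\item[Step 2: Create the Nodes.] Every cell and cluster becomes a separate node of $\cN_{i+1}$, and the cells are its anchors. For a node $Y$ of scale $\sigma$, set $\rad(Y)=8t\sigma$, which bounds its radius. Let $\rep(Y)$ be the representative of its root.
\item[Step 3: Create the Edges.] For every edge $\{x,y\}$ of $\cN_i$ and all distinct nodes $X\ni x$ and $Y\ni y$ of which at least one is a cell, add the edge $\{X,Y\}$ with weight $\rad(X)+\omega(x,y)+\rad(Y)$. Among parallel edges, keep the lightest.
\end{description}

\paragraph{Extracting the Skeleton.} Let $F\subseteq V$. A node of $\cN_0$ is \emph{dead} if it is in $F$, and a node of $\cN_{i+1}$ is dead if it contains a dead node. All other nodes are \emph{live}. A live node is \emph{exposed} if it is a member of a dead cell, an anchor in a dead cluster, or an anchor of $\cN_\ell$. We define
\begin{align*}
T_F&=F\cup\{\rep(x):x\text{ is exposed}\},\\
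H_F&=\big\{\{\rep(x),\rep(Y)\}\text{ with weight }\rad(Y)\ :\ x\in Y\text{ and }Y\text{ is live}\big\}.
\end{align*}
Loops are discarded.

\subsection{Correctness}
\begin{claim}\label{clm:sizes}
W.h.p., $\ell\le2/\mu$ and $|\cN_i|\in O(mk^6)$ for all $i$. Moreover, $|H_F|\le\ell nk^3$ and $|T_F|\le(|F|+1)k^{16}$ for all $F$.
\end{claim}
\begin{proof}
There are $O(\log n)$ scales, so by Lemma~\ref{lem:cells} the number of anchors drops by a factor of at least $\sqrt k$ at each level. As level $\ell-1$ has at least $k^2$ anchors, $\ell\le2/\mu$.

Each node belongs to at most $\kappa\in\tilde O(n^{1/t})$ nodes of the next level, and $\kappa^\ell\in\tilde O(n^{2\mu})$ is at most $k^3$. So $\cN_i$ has at most $n\kappa^i$ nodes and $m\kappa^{2i}$ edges. There are at most $n\kappa^i$ pairs $x\in Y$ with $Y$ in $\cN_i$, which bounds $|H_F|$. Each level has at most $|F|k^3$ dead nodes, and each dead node exposes at most $k^{12}$ nodes. Hence $|T_F|\le|F|+k^2+\ell|F|k^{15}\le(|F|+1)k^{16}$.
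\end{proof}

From now on, assume that all applications of Lemmas~\ref{lem:cells} and~\ref{lem:clusters} succeeded. This event does not depend on $F$, and the remaining arguments are deterministic.

\begin{claim}\label{clm:sound}
The set $H_F$ is sound for $G-F$. If $\{x,y\}$ is an edge of $\cN_i$ with live endpoints, then $(G-F)\cup H_F$ has a walk from $\rep(x)$ to $\rep(y)$ with at most $2i+1$ edges and length at most $\omega(x,y)$.
\end{claim}
\begin{proof}
We prove the second statement by induction on $i$, together with the inequality $d_{G-F}(\rep(x),\rep(y))\le\omega(x,y)$. Both are clear for $i=0$.

Let $Y$ be a live node of $\cN_{i+1}$ and let $x\in Y$. A path of length at most $\rad(Y)$ joins $x$ to the root inside $Y$, and all its nodes are live. By induction, $d_{G-F}(\rep(x),\rep(Y))\le\rad(Y)$, so the corresponding edge of $H_F$ is sound.

An edge $\{X,Y\}$ of $\cN_{i+1}$ with live endpoints comes from an edge $\{x,y\}$ of $\cN_i$ with $x\in X$ and $y\in Y$, so $x$ and $y$ are live. Extend the walk for $\{x,y\}$ by the edges $\{\rep(X),\rep(x)\}$ and $\{\rep(y),\rep(Y)\}$. This gives both statements for $\{X,Y\}$.
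\end{proof}

Next we cover a walk by nodes of the next level. Two requirements compete. The total radius must be proportional to the length of the walk, although a cell may be much larger than the part of the walk inside it. Yet cells cannot simply be skipped, since two clusters are never adjacent.

\begin{claim}\label{clm:blocks}
Let $i<\ell$, and let $P=(x_0,\dots,x_q)$ be a walk in $\cN_i$ with $q\ge1$ and $\omega(P)\le\Lambda_i$. The positions $0,\dots,q$ can be partitioned into consecutive \emph{blocks} $P_1,\dots,P_s$, where the nodes of $P_j$ all belong to a node $Y_j$ of $\cN_{i+1}$, such that:
\begin{description}
\item[(B1)] no two consecutive nodes $Y_j$ are both clusters;
\item[(B2)] if $Y_j$ is a cluster and $P_j$ contains no anchor, then $Y_j$ is a singleton;
\item[(B3)] $\sum_j\rad(Y_j)\le64t\cdot\omega(P)$.
\end{description}
\end{claim}
\begin{proof}
Let $\rho(p)$ be the least scale at which $x_p$ lies in a cell, or $\infty$ if there is none. For an interval $I$ of positions, let $\omega(I)$ be the length of its subwalk, and let $\sigma(I)$ be the least scale that is at least $\omega(I)$. Then $\sigma(I)\le2\omega(I)+1$. Call $I$ \emph{light} if $\rho(p)>\sigma(I)$ for all $p\in I$. The subwalk of a light interval lies in $R_{\sigma(I)}$, and hence in a cluster of scale $\sigma(I)$.

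Start with all positions marked, and call a maximal interval of unmarked positions a \emph{gap}. Process the positions in order of non-increasing $\rho$. When $p$ is processed, let $I_p$ be the gap that would contain $p$ if it were unmarked. Unmark $p$ if and only if $I_p$ is light. All gaps are light at all times.

Suppose that $p$ stays marked, so that $I_p$ is not light. The other positions of $I_p$ were processed before $p$, so $p$ minimises $\rho$ over $I_p$. Therefore $\rho(p)\le\sigma(I_p)$.

The blocks are the final gaps and the marked positions. A marked position $p$ is assigned its cell of scale $\rho(p)$. A gap $I$ is assigned a cluster of scale $\sigma(I)$ that contains it. A gap without anchors is a single node, and for it we choose the singleton cluster. This gives (B1) and (B2).

Each edge of $P$ lies in at most one final gap. It lies in $I_p$ for at most two marked positions $p$, one on each side, because $I_p$ contains no other marked position. The number of blocks is at most $q+1\le2\omega(P)$, since weights are at least $1$. So the scales of the blocks sum to at most $2\cdot3\omega(P)+2\omega(P)=8\omega(P)$. Multiplying by $8t$ gives (B3).
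\end{proof}

Let $\cU$ be the graph on the live nodes of all levels. It contains every network edge with live endpoints, and an edge $\{x,Y\}$ of weight $\rad(Y)$ whenever $x\in Y$ and $Y$ is live. By Claim~\ref{clm:sound}, each edge of $\cU$ corresponds to a walk between the representatives in $(G-F)\cup H_F$ that has at most $2\ell+1$ edges and is no longer than that edge.

\begin{claim}\label{clm:lift}
Let $P$ be a walk of live nodes in $\cN_i$ with $\omega(P)\le\Lambda_i$. Then $\cU$ has a walk with the same endpoints, of length at most $K^{\ell-i}\omega(P)$, in which at most $4(\ell-i)+1$ consecutive nodes are unexposed.
\end{claim}
\begin{proof}
We use downward induction on $i$. If $P$ is a single node, we keep it. We also keep $P$ if $i=\ell$, since then all its anchors are exposed. Otherwise, apply Claim~\ref{clm:blocks}, and call a block live or dead according to the state of $Y_j$.

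Consider a maximal run $P_j,\dots,P_{j'}$ of live blocks, with first node $u$ and last node $u'$. By (B1), the sequence $Y_j,\dots,Y_{j'}$, with equal consecutive terms merged, is a walk $Q$ of live nodes in $\cN_{i+1}$. Replace the run by the walk $u,Q,u'$. This increases the length by at most $2(\rad(Y_j)+\dots+\rad(Y_{j'}))$. By (B3), doing so for all runs gives a walk of length at most $(1+128t)\,\omega(P)=K\omega(P)$. In particular, each $Q$ has length at most $\Lambda_{i+1}$. Replace each $Q$ by the walk given by the induction hypothesis. The total length is now at most $K^{\ell-i}\omega(P)$.

Every dead block contains an exposed node. If $Y_j$ is a cell, all nodes of the block are exposed. If $Y_j$ is a cluster, it contains both a live node and a dead node, so it is not a singleton. By (B2) the block contains an anchor, which is exposed. Moreover, all anchors in dead blocks are exposed, so a run of dead blocks has no two consecutive unexposed nodes.

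It follows that a stretch of unexposed nodes meets at most one replaced run. Such a stretch contains at most $4(\ell-i-1)+1$ nodes of the inductive walk, the nodes $u$ and $u'$, and at most one node from each of the two neighbouring dead runs. This makes at most $4(\ell-i)+1$ nodes.
\end{proof}

\paragraph{The Final Proof.}
\begin{proof}[Proof of Theorem~\ref{thm:robust}]
There are $O(1)$ levels. Each needs two calls to Lemma~\ref{lem:knear}, shared by all scales, and $O(1)$ further rounds. This gives the stated preprocessing times. By Claim~\ref{clm:sizes}, the total memory is $\tilde O(mk^9)\subseteq O(mn^c)$. The same claim gives the bounds on $T_F$ and $H_F$, as $k^{16}\le n^c$. Given $F$, we find the dead and exposed nodes level by level from the stored pairs $x\in Y$, in $O(1)$ rounds.

Let $G'-F=G-F$. By Claim~\ref{clm:sound}, $H_F$ is sound for $G-F$, and hence for $G'$. Take a shortest path in $G'$. Each maximal subpath that avoids $F$ is a walk of live nodes in $\cN_0$, of length at most $nW=\Lambda_0$. Replace it by the walk of Claim~\ref{clm:lift}, translated into $(G-F)\cup H_F$. The length grows by a factor of at most $\alpha=K^\ell$. Cut the resulting walk at the vertices of $F$ and at the representatives of exposed nodes. Each piece comes from at most $4\ell+2$ edges of $\cU$ and at most two edges incident to $F$. So the walk is $(T_F,\beta)$-split for $\beta=(4\ell+2)(2\ell+1)+2$.
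\end{proof}

\section{From Skeletons to Hopsets}\label{sec:close}
In this section we prove Lemma~\ref{lem:close}. Let $k=\lceil n^\nu\rceil$ and $s=\lceil2/\nu\rceil+1$.

\paragraph{Construction.} Given a graph $\Gamma$ containing $T$ and an integer $h$, we define a graph $J(\Gamma,h)$ on $T$. Let $S_0=T$. For $1\le j<s$, let $S_j$ contain each vertex of $S_{j-1}$ with probability $k^{-1/2}$. For $0\le j<s$, the \emph{$j$th list} of a terminal is its $(j+1)h$-hop list in $S_j$. We join each terminal to the members of its $s$ lists, with the listed values as weights. The graph has at most $sk|T|$ edges, and it is sound for $\Gamma$.

\paragraph{Correctness.}
\begin{claim}\label{clm:tz}
W.h.p., $d^{(2)}_{J(\Gamma,h)}(x,y)\le(2s-1)\,d^{(h)}_\Gamma(x,y)$ for all $x,y\in T$.
\end{claim}
\begin{proof}
W.h.p., every full $j$th list with $j<s-1$ meets $S_{j+1}$. Also $|S_{s-1}|<k$ w.h.p., as its expected size is at most $1$, so no $(s-1)$th list is full.

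Let $w=d^{(h)}_\Gamma(x,y)<\infty$. Call $j<s$ \emph{good} if there are $v\in\{x,y\}$ and $z\in S_j$ such that $d^{(jh)}_\Gamma(v,z)\le jw$, and $v$ is equal to $z$ or joined to it in $J(\Gamma,h)$ by an edge of weight at most $jw$. The index $0$ is good. Let $j$ be the largest good index, and assume by symmetry that $v=x$. Then $d_\Gamma^{((j+1)h)}(y,z)\le(j+1)w$.

If $z$ were missing from the $j$th list of $y$, that list would be full, with all values at most $(j+1)w$. It would then meet $S_{j+1}$, making $j+1$ good. So $z$ is in the list, and the walk $x,z,y$ has length at most $(2j+1)w\le(2s-1)w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
Compute $J_1=J(G\cup H,\beta)$ by Lemma~\ref{lem:detect}, in $O(1)$ rounds and with $\tilde O((m+|H|)k)$ total memory. It has $O(k|T|)\subseteq o(L)$ edges, so we can send it to $M^*$. This machine computes $J_2=J(J_1,|T|)$ locally, running Dijkstra's algorithm from one terminal at a time. We output $H\cup J_2$, which is sound and has the stated size.

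Take a $(T,\beta)$-split walk from $u$ to $v$ of length at most $\alpha\cdot d_G(u,v)$. If it has only one piece, we keep it. Otherwise, let $x$ and $y$ be the first and last terminals at which it is cut, and let $w$ be the length of the part between them. Applying Claim~\ref{clm:tz} to each piece of that part gives $d_{J_1}(x,y)\le(2s-1)w$. Applying it to $J_1$ gives $d^{(2)}_{J_2}(x,y)\le(2s-1)^2w$. Together with the first and last pieces, we obtain a walk with at most $2\beta+2$ edges and length at most $(2s-1)^2\alpha\cdot d_G(u,v)$.
\end{proof}

\section{Reducing the Stretch}\label{sec:refine}
In this section we prove Lemma~\ref{lem:refine}. Let $k=\lceil n^\nu\rceil$ and $s=\lceil2/\nu\rceil+1$ as before. Set $\eps'=\eps/(2s)$ and $q=\lceil2\alpha/\eps'\rceil$. Write $\delta=d^{(b)}_{G\cup H^*}$, so that $d_G\le\delta\le\alpha\cdot d_G$.

\paragraph{Construction.} We start with the $(1,1)$-skeleton $(V,\emptyset)$ and run $s$ iterations. An iteration receives an $(a,\beta)$-skeleton $(T,H)$ and produces a pair $(T',H')$. Let $J$ be the graph on $T$ with weights $d^{(\beta)}_{G\cup H}$; we never build it in full. Note that $d_J\ge d_G$.
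\begin{description}
\item[Step 1: Compute Two Lists.] By Lemma~\ref{lem:detect}, each terminal $x$ obtains its $b$-hop list $\tilde N(x)$ in $T$ with respect to $G\cup H^*$, and its $\beta$-hop list $I(x)$ in $T$ with respect to $G\cup H$. Let $r(x)$ be the largest value in $\tilde N(x)$ if this list is full, and $\infty$ otherwise.
\item[Step 2: Add Shortcuts.] Each terminal $x$ collects the lists $I(y)$ for all $y\in\tilde N(x)$ on one machine. They form a subgraph $J_x\subseteq J$ with at most $k^2$ edges. For each $y\in\tilde N(x)\setminus\{x\}$, create a \emph{shortcut} $\{x,y\}$ of weight $\min(\delta(x,y),d_{J_x}(x,y))$. Let $H'$ be $H$ together with all shortcuts.
\item[Step 3: Sample.] Let $T'$ contain each terminal with probability $k^{-1/2}$. In the last iteration, set $T'=\emptyset$ instead.
\end{description}

\paragraph{Correctness.} All shortcuts are sound. W.h.p., in every iteration, every full list $\tilde N(x)$ meets $T'$. In the last iteration this holds because $T$ has expected size at most $1$, so w.h.p.\ no list is full.

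\begin{claim}\label{clm:local}
If $x\ne y$ are terminals with $d_J(x,y)<r(x)/\alpha$, then there is a shortcut $\{x,y\}$ of weight at most $d_J(x,y)$.
\end{claim}
\begin{proof}
Let $U=\{z\in T:d_J(x,z)<r(x)/\alpha\}$. Every $z\in U$ has $\delta(x,z)\le\alpha\cdot d_J(x,z)<r(x)$. Hence $U\subseteq\tilde N(x)$ and $|U|<k$, whether or not the list is full. Let $z,z'$ be consecutive vertices on a shortest path from $x$ to $y$ in $J$. Both lie in $U$. If $z'\notin I(z)$, then $I(z)$ has $k$ members, each at least as close to $z$ as $z'$ is. All of them would lie in $U$, which is impossible. So the whole path lies in $J_x$.
\end{proof}

\begin{claim}\label{clm:iterate}
W.h.p., $(T',H')$ is a $\big((1+\eps')a,\ (2q+2)(\beta+1)\big)$-skeleton for $G$.
\end{claim}
\begin{proof}
Take a $(T,\beta)$-split walk from $u$ to $v$ of length at most $a\cdot d_G(u,v)$. If it has only one piece, we keep it. Otherwise we keep the first and last pieces. The remaining pieces define a walk $Q$ in $J$ of no greater length.

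Cut $Q$ into \emph{steps}. A step that starts at $x$ ends as soon as its length is at least $r(x)/\alpha$, and it is then \emph{complete}. Only the last step can be incomplete. By Claim~\ref{clm:local}, all but the last edge of a step can be replaced by at most one shortcut. The last edge corresponds to at most $\beta$ edges of $G\cup H$. So every step becomes a walk with at most $\beta+1$ edges and no greater length.

Divide the complete steps into groups of $q$ consecutive steps, which leaves at most $q$ steps at the end. In a group of total length $w$, let $x$ be the start of the shortest step. Then $r(x)\le\alpha w/q$. In particular $\tilde N(x)$ is full, so it contains some $z\in T'$. Insert the detour $x,z,x$, whose length is at most $2r(x)\le\eps'w$, and cut the walk at $z$.

The total length grows by a factor of at most $1+\eps'$. Each new piece consists of at most $2q$ steps, two detour edges, and the two pieces that we kept. It therefore has at most $2q(\beta+1)+2+2\beta=(2q+2)(\beta+1)$ edges.
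\end{proof}

\paragraph{The Final Proof.}
\begin{proof}[Proof of Lemma~\ref{lem:refine}]
After $s$ iterations there are no terminals. By Claim~\ref{clm:iterate}, we obtain a hopset with stretch $(1+\eps')^s\le e^{\eps/2}\le1+\eps$ and hopbound at most $(4q+4)^s\in O(1)$. Each iteration adds at most $nk$ edges and takes $O(b+\beta)\subseteq O(1)$ rounds. Step~1 uses $\tilde O((m+|H^*|+nk)k)$ words. Step~2 uses $\tilde O(nk^2)$ words in total, and $O(k^2)\subseteq O(n^\gamma)$ words for each terminal.
\end{proof}

\end{document}
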